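\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\J}{\mathcal{J}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Midpoint Argument for Online Machine Minimization\\ with Unit Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit online machine minimization for unit jobs with arbitrary integer arrival times and deadlines. Kao, Chen, Rutter, and Wagner proved that earliest-deadline-first meets all deadlines when its number of machines is $5.2$ times the largest density seen so far, rounded up, and is therefore $5.2$-competitive. We prove this theorem, for the same algorithm and every multiplier $c\ge 4$, by counting the jobs that run while a single job waits. The proof uses no feasibility criterion, fractional schedule, potential function, or integral. We also give a short derivation of their lower bound of $2.09$ for deterministic algorithms. The optimal deterministic factor is already known to be $e$, so our contribution is the simplicity of the analysis.
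\end{abstract}

\section{Introduction}

Machine minimization is a basic problem of scheduling with time windows. Each job has an arrival time, a deadline, and an execution time, and all jobs must be executed within their windows on as few identical machines as possible.

\smallskip

Offline and without preemption, the problem is strongly NP-hard~\cite{GJ}. Randomized rounding gives an $O(\log n/\log\log n)$-approximation for $n$ jobs~\cite{RT}, which was improved by Chuzhoy et al.~\cite{CGKN}. Online, Saha~\cite{Saha} showed that arbitrary execution times rule out a constant competitive factor.

\smallskip

For unit jobs, Shi and Ye~\cite{SY} studied the online problem with a common deadline. Kao et al.~\cite{KCRW} refuted the factor $2$ claimed there by proving a lower bound of $2.09$. Their main theorem states that the algorithm \emph{packing-via-density$(5.2)$} is feasible and $5.2$-competitive for arbitrary deadlines. The proof characterizes the feasibility of earliest-deadline-first (EDF) by a potential function, and reduces first to a common deadline and then to non-decreasing arrival sequences. It ends by optimizing a quadratic estimate over blocks of geometrically growing length.

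\smallskip

Devanur et al.~\cite{DMPY} showed that the optimal deterministic factor is $e$. As they note, this also follows from the work of Bansal et al.~\cite{BKP} on speed scaling. The analysis in~\cite[Section~2]{DMPY} applies to packing-via-density, and it is the simplest earlier proof of the main theorem of~\cite{KCRW} that we know. It first shows by induction that EDF keeps up with certain fractional schedules. For each deadline $d$, it then builds such a schedule by processing jobs at rate $1/(d-x)$ at suitable times $x$. Finally, it checks completion by an integral and capacity by a count. A different algorithm, with factor $4$, is obtained from the doubling reduction of Chen et al.~\cite[Theorem~1]{CMS} and the optimality of EDF when the number of machines is known.

\paragraph{Our Focus and Contribution.}

For unit jobs with integer arrival times and deadlines, we give self-contained proofs that
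\begin{itemize}
\item no deterministic online algorithm has a competitive factor below $e$, even with a common deadline (Theorem~\ref{thm-lower}), and
\item packing-via-density$(c)$ is feasible and $c$-competitive for every $c\ge4$, in particular for $c=5.2$ (Theorem~\ref{thm-main}).
\end{itemize}

The second proof is the purpose of this paper, and it does not depend on the first. We fix a time $d$ and imagine that the jobs due by $d$ are served in order of arrival. Then \emph{every such job starts by the midpoint between its arrival and $d$}. If not, the first job to fail and the jobs that ran while it waited would overload one interval. This one count takes the place of the fractional schedule, the integral, and the lemma that compares fractional schedules with EDF. Unlike the analyses of~\cite{KCRW,DMPY}, it does not add up estimates from different time scales. It does not reach the constant $e$, which the theorem of~\cite{KCRW} does not require.

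\smallskip

Several ingredients come from earlier work. Treating the jobs due by $d$ as if they shared the deadline $d$ is done in~\cite{KCRW,DMPY}. Looking back over an interval proportional to the remaining time is central to~\cite{BKP,DMPY}. Halving the remaining time appears in the factor-$8$ warm-up of~\cite{KCRW} and in~\cite[Section~4]{DMPY}. The step that we have not found elsewhere is the passage to arrival order, which lets the midpoint statement serve as its own induction hypothesis. Our lower bound is a batched version of the adversary of~\cite[Section~3]{DMPY}, included so that both bounds of~\cite{KCRW} are covered.

\section{Notations and Problem Model}

We work in the model of~\cite{KCRW}.

\subsection{Job Model}

An instance is a finite set $\J$ of jobs of unit execution time. Job $j$ has an integer \emph{arrival time} $a_j\ge0$ and an integer \emph{deadline} $d_j>a_j$. Its \emph{window} is $[a_j,d_j]$, and distinct jobs may have the same window. We write $\J(t)=\{j\in\J: a_j\le t\}$ for the jobs that have arrived by time $t$, whether or not they have been executed.

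\subsection{Job Scheduling}

For an integer $t$, \emph{slot} $t$ is the interval $[t,t+1)$. A schedule assigns a slot $s_j$ to each job $j$, and it is \emph{feasible} if $a_j\le s_j<d_j$ for all $j$. The number of machines it uses is the largest number of jobs in one slot. The minimum of this number over feasible schedules is $\OPT(\J)$.

The \emph{maximum density} at time $t$ is
\[
\varrho_t=\max_{\ell<r}\ \frac{\bigl|\{j\in\J(t): \ell\le a_j,\ d_j\le r\}\bigr|}{r-\ell},
\]
where $\ell$ and $r$ are integers. Allowing $\ell<0$ does not affect the maximum, since no job arrives before time $0$. Thus $\varrho_t$ is the quantity $\hat\varrho(\J(t))$ of~\cite{KCRW}. It is non-decreasing in $t$. Since $m$ machines execute at most $m(r-\ell)$ jobs within $[\ell,r]$, we have
\begin{equation}\label{eq-opt}
\varrho_t\le\OPT(\J(t))\le\OPT(\J).
\end{equation}

\subsection{Online Job Scheduling}

An online algorithm chooses the jobs for slot $t$ knowing only $\J(t)$. All algorithms in this paper are deterministic.

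\begin{definition}[Competitive factor]
An online algorithm is \emph{$c$-competitive} if there is a constant $b\ge0$ such that, on every instance $\J$, it produces a feasible schedule using at most $c\cdot\OPT(\J)+b$ machines.
\end{definition}

\section{Problem Complexity}

The adversary of~\cite{DMPY} releases jobs at a rate inversely proportional to the time left before a common deadline. We instead release a batch of fixed size whenever the time left has shrunk by a fixed factor. The periods between batches then all obey the same estimate. The choice $q=2$ below already gives $9/4>2.09$.

\begin{theorem}\label{thm-lower}
If a deterministic online algorithm is $c$-competitive on unit jobs with a common deadline, then $c\ge(1+1/q)^q$ for every integer $q\ge1$. Hence $c\ge e$.
\end{theorem}

\begin{proof}
Fix positive integers $n$ and $B$, and let $\theta=q/(q+1)$ and $d=(q+1)^n$. For $0\le i\le n$, the number $x_i=\theta^id$ is an integer. Batch $i$ consists of $B$ jobs with window $[d-x_i,d]$. Let $\J_i$ be the union of batches $0,\dots,i$, and put $\mu_i=(q+1)\theta^qB/x_i$.

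Over the positive integers $k$, the expression $k\theta^{k-1}$ is largest at $k=q+1$, because the ratio $(k+1)\theta/k$ of consecutive terms is at least $1$ exactly when $k\le q$. Therefore
\[
kB\le\mu_i\,x_i\,\theta^{1-k}=\mu_i\,x_{i-k+1}\qquad(1\le k\le i+1).
\]
Fill the slots backwards from $d$ with the jobs of $\J_i$, latest batch first, placing $\lceil\mu_i\rceil$ jobs in each slot. The inequality shows that the latest $k$ batches fit into the last $x_{i-k+1}$ slots, so no job is placed before its arrival. Hence $\OPT(\J_i)\le\mu_i+1$.

Now run the algorithm on $\J_n$. While batch $i$ is the latest to have arrived, the input could be $\J_i$, so the algorithm runs at most $c\mu_i+c+b$ jobs per slot. This period has $x_i-x_{i+1}=x_i/(q+1)$ slots if $i<n$, and $x_n$ slots before the deadline if $i=n$. All jobs finish by time $d$, so
\[
(n+1)B\le (n+q+1)\,c\,\theta^qB+(c+b)\,d.
\]
Dividing by $B$ and letting $B\to\infty$ gives $c\,\theta^q\ge(n+1)/(n+q+1)$. Letting $n\to\infty$ gives $c\ge\theta^{-q}$.
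\end{proof}

The guarantee of the algorithm was used only on instances whose optimum is at least $B/d$, which tends to infinity with $B$. So the bound also holds for the asymptotic competitive factor considered in~\cite{KCRW}.

\section{$4$-Competitive Packing-via-Density}

We now turn to the main theorem, beginning with the algorithm of~\cite{KCRW}.

\paragraph{The \emph{packing-via-density$(c)$} algorithm.}

A job is \emph{waiting} if it has arrived and has not yet been run. In slot $t$, the algorithm runs the $m_t=\lceil c\varrho_t\rceil$ waiting jobs with the earliest deadlines, or all waiting jobs if there are fewer. Ties are broken arbitrarily.

\paragraph{Feasibility of \emph{packing-via-density$(c)$}.}

Inequality~\eqref{eq-opt} already bounds the number of machines, so the task is to show that no job is late.

\begin{lemma}[\emph{Midpoint argument}]\label{lem-main}
Let $c\ge4$ and let $d$ be an integer. Then packing-via-density$(c)$ finishes every job $j$ with $d_j\le d$ by time $d$.
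\end{lemma}

\begin{proof}
Call these jobs \emph{urgent}. They have priority over all others, so in slot $t$ the algorithm runs $m_t$ waiting urgent jobs, or all of them if there are fewer. Since $m_t$ depends only on the input, the \emph{number} of urgent jobs left at any time does not depend on which of them are chosen. We may therefore suppose that they are chosen in order of arrival, with ties broken in a fixed way. We claim that each urgent job $j$ then runs in a slot
\begin{equation}\label{eq-mid}
s_j\le\frac{a_j+d}{2}.
\end{equation}
As $a_j<d$, this gives $s_j<d$ and proves the lemma.

Suppose that $j$ is the first urgent job in this order for which the claim fails, and put $a=a_j$ and $w=d-a$. Then $j$ is passed over in the slots $a,a+1,\dots,a+\lfloor w/2\rfloor$. There are more than $w/2$ such slots, and in each of them $m_t\ge4\varrho_a$ urgent jobs preceding $j$ are run. Together with $j$, this makes more than $2w\varrho_a$ jobs. Each of these predecessors $i$ has $a_i\le a$ and satisfies~\eqref{eq-mid}, so
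\[
a\le s_i\le\frac{a_i+d}{2},\qquad\text{which gives}\qquad a_i\ge 2a-d=d-2w.
\]
Thus more than $2w\varrho_a$ jobs of $\J(a)$ have their windows in $[d-2w,d]$, an interval of length $2w$. This contradicts the definition of $\varrho_a$.
\end{proof}

Arrival order serves only to count the urgent jobs left at time $d$. The algorithm itself still follows EDF, and~\eqref{eq-mid} is not asserted for its schedule. The main theorem of~\cite{KCRW} is the case $c=5.2$ of the following.

\begin{theorem}\label{thm-main}
Let $c\ge4$. On every set $\J$ of unit jobs with integer arrival times and deadlines, packing-via-density$(c)$ produces a feasible schedule, and it uses at most $\lceil c\cdot\OPT(\J(t))\rceil$ machines up to any time $t$. In particular, it is $c$-competitive.
\end{theorem}

\begin{proof}
Lemma~\ref{lem-main} with $d=d_j$ shows that job $j$ meets its deadline. Up to time $t$, the algorithm uses at most $\lceil c\varrho_t\rceil$ machines. By~\eqref{eq-opt}, this is at most $\lceil c\cdot\OPT(\J(t))\rceil<c\cdot\OPT(\J)+1$.
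\end{proof}

The rounding is part of the algorithm as defined in~\cite{KCRW}. For $c=4$ it costs nothing, and at most $4\cdot\OPT(\J)$ machines are used.

\section{Conclusion}

For unit jobs in discrete time, the feasibility of packing-via-density$(c)$ with $c\ge4$ follows from one application of the definition of density, once the jobs due by a given time are listed in order of arrival. This proves the $5.2$-competitiveness theorem of Kao et al. Multipliers $e\le c<4$ are covered by the finer analysis of~\cite{BKP,DMPY}, and no deterministic algorithm achieves a factor below $e$.

\end{document}
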